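\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Lower bounds for the degrees of parametric generalized inverses\\ defined by cases}
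\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study inner inverses of a polynomial matrix of rank $r$ and degree
$\delta$ in $\ell$ parameters. We allow $k$ rational formulas, and we require one of
them to be correct at each admissible parameter value where the rank is $r$.
J.~Sendra has shown that, over a Moore--Penrose field, the pseudoinverse achieves
this with one formula, whose numerator and denominator have degrees at most
$(2r-1)\delta$ and $2r\delta$. With $\ell+1$ formulas, Cramer's rule gives
$(r-1)\delta$ and $r\delta$.
For every Moore--Penrose field and all $r$, $\delta$ and $k$, we construct a matrix
in sufficiently many parameters for which $k$ formulas cannot lower either of
Sendra's bounds, even by one. Over the real and the complex numbers this remains
true for $k$ proportional to $\ell$, with a constant depending on $r$ and $\delta$.
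For real matrices of rank one we find a sharp threshold: $\ell+1$ formulas with
constant numerators always suffice, whereas $\ell$ formulas can require numerators
of degree $(1-o(1))\delta$, as $\ell\to\infty$ with $\delta\ge\ell$. In the same
range we construct a finite subset of $\R^\ell$ that is defined by $\ell$ equations
of degree $\delta$, and that $\ell-1$ real equations can define only in degree
$(2-o(1))\delta$.
\end{abstract}

\noindent\textit{Keywords:} Moore--Penrose inverse; inner inverse; parametric linear
system; specialization; degree bound; Borsuk--Ulam theorem.

\noindent\textit{MSC 2020:} 15A09, 15A54, 14P05, 68W30.

\section{Introduction}
\label{sec:intro}

The symbolic solution of a linear system with parameters $u_1,\dots,u_\ell$ is often
a list of expressions, from which one is selected when the values of the parameters
become known. Cramer's rule, for instance, gives one expression for each nonzero
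maximal minor. The Moore--Penrose inverse replaces this list by a single expression.
Let $A$ be a polynomial matrix of rank $r$ with entries of degree at most $\delta$.
Sendra \cite{Sendra2026} proves that the closed form of $A^\dagger$ specializes
correctly at every admissible value where the rank is $r$, and that its numerator
and denominator have degrees at most $(2r-1)\delta$ and $2r\delta$. The second bound
is twice the one in Cramer's rule.

Three questions arise from this comparison. The first is whether the factor two can
be avoided. Any inner inverse, that is, any $X$ with $AXA=A$, solves the consistent
systems with matrix $A$. A different inner inverse, or a short list of them, might
have smaller degree than $A^\dagger$, and for some matrices it does.

The second is quantitative. A long enough list reaches the degrees of Cramer's rule.
We want to know how long it must be, and whether the degree falls gradually as cases
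are added.

The third concerns the exceptional set, where the rank drops. It is defined by the
minors of order $r$, of degree at most $r\delta$, and also by one polynomial of
degree at most $2r\delta$. We ask what can be achieved between these two
descriptions.

\subsection{Background}

Moore--Penrose fields were introduced by Sendra and Sendra \cite{SendraSendra2017}.
The degree bounds over these fields and the exact description of the exceptional set
are in \cite[\S3]{Sendra2026}. As is explained there, over $\R$ the bounds can also
be extracted from the algorithm of Karampetakis \cite{Karampetakis1997}. The
discussion of sharpness in \cite[Rem.~20]{Sendra2026} is about the matrix
$A^\dagger$ itself, and it gives no lower bound for other inner inverses; see
Example~\ref{ex:powers}.

The number of cases needed to solve a parametric linear system has been studied
mainly through algorithms. Sit \cite{Sit1992} obtains the cases from minors.
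D\'iaz-Toca, Gonz\'alez-Vega and Lombardi \cite{DGL2005} use generalized
Moore--Penrose inverses to treat the systems of a given rank uniformly. Corless,
Giesbrecht, Rafiee Sevyeri and Saunders \cite{CGRS2025} cover all the ranks with
polynomially many cases when there are at most three parameters. On the set where
the rank is maximal, $\ell+1$ cases of Cramer type suffice, by the argument behind
Kronecker's theorem that $\ell+1$ equations define any algebraic set in $\ell$
variables \cite{Kronecker1882}. We are not aware of earlier lower bounds for the
degree in terms of the number of cases.

Our proofs use the Borsuk--Ulam theorem for cyclic groups \cite{Dold1983} and the
interpolation theorem of Alexander and Hirschowitz \cite{AH1995,BO2008}. They also
borrow the method of successive subspaces of Brauer \cite{Brauer1945} and Birch
\cite{Birch1957}. One of our lemmas is related to a result of Kumar and Volk
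\cite{KumarVolk}, and Remark~\ref{rem:attribution} compares the two.

\subsection{Contributions}

First, we prove that no fixed number of cases improves the bounds of
\cite{Sendra2026}. For every Moore--Penrose field and all $r,\delta,k\ge1$ we give a
matrix, in sufficiently many parameters, for which any $k$ formulas include a
numerator of degree at least $(2r-1)\delta$ and a denominator of degree at least
$2r\delta$ (Theorem~\ref{thm:anyfield}). Over $\R$ and $\C$ we need only
$c(r,\delta)\,k$ parameters (Theorem~\ref{thm:linear}). For fixed $r$ and $\delta$,
saving one unit of degree over these two fields therefore takes the same order of
cases, in the worst case, as halving the denominator.

Second, we locate the transition for real matrices of rank one. The bound $\delta$
for the numerator is exact as soon as $\ell\ge k^2+k+2$, however large $\delta$ is
(Theorem~\ref{thm:uniform}). For large $\ell$ and $\delta\ge\ell$ it is still nearly
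exact at $k=\ell$, and at $k=\ell+1$ the degree falls to zero
(Theorem~\ref{thm:threshold}). Table~\ref{tab:summary} collects these statements.

Third, we obtain the corresponding results for the exceptional set. In particular,
removing one equation from the description of a finite real complete intersection
can almost double the degree (Theorem~\ref{thm:equations}).

\begin{table}[htbp]
\centering
\caption{Worst-case numerator degree with $k$ cases, for real matrices of rank $r$
and degree at most $\delta$ in $\ell$ parameters.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Range & Rank & Degree & Reference\\
\midrule
$2r(2\delta+4)^{2r}k\le\ell$ & any & exactly $(2r-1)\delta$
  & Theorem~\ref{thm:linear}\\
$k^2+k+2\le\ell$ & $1$ & exactly $\delta$ & Theorem~\ref{thm:uniform}\\
$k\le\ell$, $\delta\ge5$ & $1$ & more than $\delta-3(1+\delta/\ell)\ln(\ell+1)$
  & Theorem~\ref{thm:threshold}\\
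$k\ge\ell+1$ & any & at most $(r-1)\delta$ & Proposition~\ref{prop:upper}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} sets up the problem, Section~\ref{sec:anyrank} treats
arbitrary rank, Section~\ref{sec:rankone} treats rank one, and
Section~\ref{sec:exceptional} applies the methods to the exceptional set.

\section{Inner inverses by cases over a parametric field}
\label{sec:setting}

\subsection{Notation}

Let $(K,\varphi)$ be a Moore--Penrose field. This means that $\varphi$ is an
involutory automorphism of $K$ and that all matrices over $K$ have a pseudoinverse
with respect to $A^*=\varphi(A)\T$. The fields $\Q$ and $\R$ always carry the
identity, and $\C$ carries conjugation. As in \cite{Sendra2026}, the admissible
values of the parameters lie in the fixed field $K_\varphi$, so they are real when
$K=\C$. We have $[K:K_\varphi]\le2$, and the characteristic is zero
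\cite[Cor.~5]{SendraSendra2017}. In particular, no nonzero polynomial over $K$
vanishes at all the admissible values.

We put $P=K[u_1,\dots,u_\ell]$. Degrees are total degrees, and the degree of a
matrix is the largest degree of an entry. The matrix $A\in P^{m\times n}$ has rank
$r\ge1$ over the field of fractions of $P$ and degree at most $\delta$, where
$\delta\ge1$. We write
\[
  \E(A)=\{\alpha\in K_\varphi^{\,\ell}:\rank A(\alpha)<r\},
  \qquad U(A)=K_\varphi^{\,\ell}\setminus\E(A),
\]
and we call $\E(A)$ the exceptional set. It is the admissible part of the set of
that name in \cite{Sendra2026}.

\begin{definition}
\label{def:cover}
A \emph{formula} is a pair $(N,q)$, with numerator $N\in P^{n\times m}$ and
denominator $q\in P$. It is \emph{valid} at $\alpha$ if
\[
  q(\alpha)\ne0\qquad\text{and}\qquad
  A(\alpha)N(\alpha)A(\alpha)=q(\alpha)A(\alpha).
\]
A list of formulas \emph{covers} $A$ if one of them is valid at each point of
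$U(A)$. We denote by $\nu_k(A)$ the least integer $\eta\ge0$ such that $A$ is
covered by $k$ formulas with numerators of degree at most $\eta$. We define
$\Delta_k(A)$ in the same way with the denominators.
\end{definition}

The two minima are taken separately, and both are nonincreasing in $k$. We place no
restriction on the test that selects the formula. A formula may be valid only on a
proper subvariety, as happens after a zero pivot in Gaussian elimination. Nothing is
required on $\E(A)$.

\subsection{Upper bounds}

Let $S(A)=\sum\varphi(D)\,D$, where $D$ runs over the minors of order $r$ and
$\varphi$ acts on the coefficients.

\begin{theorem}[{Sendra \cite[Thm.~17 and Cor.~18]{Sendra2026}}]
\label{thm:sendra}
The matrix $S(A)A^\dagger$ is polynomial, of degree at most $(2r-1)\delta$. The
polynomial $S(A)$ has degree at most $2r\delta$, and its zero set in
$K_\varphi^{\,\ell}$ is $\E(A)$.
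\end{theorem}

Hence the formula $(S(A)A^\dagger,S(A))$ covers $A$, and for every $k\ge1$
\begin{equation}
\label{eq:upper}
  \nu_k(A)\le(2r-1)\delta,\qquad \Delta_k(A)\le2r\delta .
\end{equation}

\begin{proposition}
\label{prop:upper}
\begin{enumerate}
\item[(a)] $\Delta_k(A)\le\nu_k(A)+\delta$. So $\Delta_k(A)=2r\delta$ implies
  $\nu_k(A)=(2r-1)\delta$.
\item[(b)] $\nu_{\ell+1}(A)\le(r-1)\delta$ and $\Delta_{\ell+1}(A)\le r\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $(N,q)$ is valid at $\alpha\in U(A)$, then $A(\alpha)N(\alpha)/q(\alpha)$ is
idempotent of rank $r$, so its trace is $r$. The formula $(N,\trace(AN)/r)$ is
therefore valid at $\alpha$ too.

(b) This is Kronecker's argument. For $B\in K^{r\times m}$ and $C\in K^{n\times r}$
put $q=\det(BAC)$ and $N=C\adj(BAC)B$. Suppose that $q(\alpha)\ne0$, and take a
full-rank factorization $A(\alpha)=GH$. Then $BG$ and $HC$ are invertible, and
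$N(\alpha)/q(\alpha)=C(HC)^{-1}(BG)^{-1}B$ is an inner inverse of $GH$.

Let $\Omega\subseteq\overline K^{\,\ell}$ be the open set where $A$ has rank $r$,
and let $Z$ be a nonempty closed subset of $\Omega$. Choose a point on each
irreducible component of $Z$. As $K$ is infinite, some pair $(B,C)$ makes $q$
nonzero at all these points, so the zero set of $q$ in $Z$ has smaller dimension
than $Z$. Starting from $Z=\Omega$, we reach the empty set in at most $\ell+1$
steps.
\end{proof}

\begin{example}[the pseudoinverse can be far from optimal]
\label{ex:powers}
Let $K=\R$, $\ell\ge2$ and $A=(u_1^\delta,\dots,u_\ell^\delta)$. The pseudoinverse
$A\T/\sum_i u_i^{2\delta}$ is in lowest terms, so it attains both bounds of
Theorem~\ref{thm:sendra}. But $A$ is also covered by the single formula
\[
  \frac{(1,\dots,1)\T}{\sum_i u_i^{\delta}}\quad(\delta\text{ even}),
  \qquad\qquad
  \frac{(u_1,\dots,u_\ell)\T}{\sum_i u_i^{\delta+1}}\quad(\delta\text{ odd}).
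\]
Thus $\nu_1(A)\le1$ and $\Delta_1(A)\le\delta+1$.
\end{example}

\subsection{Restriction to a linear slice}

The next lemma turns validity at individual points into an algebraic condition on
one of the denominators.

\begin{lemma}[slices]
\label{lem:slice}
Let $A\in P^{r\times n}$ have rank $r$, and let $(N_1,q_1),\dots,(N_k,q_k)$ cover
$A$. Let $\sigma:K_\varphi^{\,s}\to K_\varphi^{\,\ell}$ be a linear map whose image
meets $U(A)$. Then there is an index $j$ such that $q_j\circ\sigma$ is nonzero and
belongs, for every row of $A\circ\sigma$, to the ideal generated by the entries of
that row.
\end{lemma}

\begin{proof}
On $U(A)$ the rows of $A$ are independent, so there $ANA=qA$ is equivalent to
$AN=qI_r$. Put $E_j=(AN_j-q_jI_r)\circ\sigma$. Choose $t\in K_\varphi^{\,s}$ at
which some minor of order $r$ of $A\circ\sigma$ is nonzero, and at which every $E_j$
that is not identically zero is nonzero. Some formula $(N_j,q_j)$ is valid at
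$\sigma(t)\in U(A)$. Then $q_j\circ\sigma\ne0$ and $E_j(t)=0$. By the choice of $t$,
the matrix $E_j$ is identically zero, and its diagonal entries give the assertion.
\end{proof}

\section{Lower bounds in every rank}
\label{sec:anyrank}

We use matrices that have many slices of the same shape. On each slice,
Lemma~\ref{lem:slice} forces some denominator to contain a monomial from a fixed
finite list. If the denominators have degree less than $2r\delta$, we find a slice
on which the coefficients of all these monomials vanish.

\subsection{An arbitrary Moore--Penrose field}

\begin{lemma}[forms that are linear in one block]
\label{lem:blocks}
For all $d,s,D\ge1$ there is an integer $b$ with the following property. Let $F$ be
a field, and take at most $s$ multihomogeneous forms over $F$ in the blocks
$w_1,\dots,w_d$ of $b$ variables each. Suppose that every form has total degree at
most $D$ and is linear in at least one block. Then the forms have a common zero in
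$(F^b\setminus\{0\})^d$.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=1$ the forms are linear and $b=s+1$ works. Let $b'$
work for $d-1$, and take $b\ge b'$ with $b>s\binom{(d-1)b'+D}{D}$. Restrict each of
$w_2,\dots,w_d$ to a coordinate subspace of dimension $b'$. Expand the forms that
are linear in $w_1$ as polynomials in the remaining $(d-1)b'$ variables. Their
coefficients are fewer than $b$ linear forms in $w_1$, so they vanish at some
$v_1\ne0$. After the substitution $w_1=v_1$, every form that is still nonzero is
linear in one of $w_2,\dots,w_d$, and the induction hypothesis applies.
\end{proof}

\begin{theorem}[a fixed number of cases saves nothing]
\label{thm:anyfield}
Let $r,\delta,k\ge1$. There are an integer $\ell$ and a matrix $A$ over
$\mathbb Z[u_1,\dots,u_\ell]$, of rank $r$ and degree $\delta$, such that over every
Moore--Penrose field
\[
  \nu_k(A)=(2r-1)\delta\qquad\text{and}\qquad\Delta_k(A)=2r\delta .
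\]
\end{theorem}

\begin{proof}
Put $d=r\delta$, and let $b$ be given by Lemma~\ref{lem:blocks} for
$s=2k\binom{2d-1}{d}$ and $D=2d-1$. We take $\ell=db$ parameters, arranged in blocks
$w_{ih}$ of length $b$, with $1\le i\le r$ and $1\le h\le\delta$. Let $A$ be the
block diagonal matrix of size $r\times rb^\delta$ whose $i$-th block is the row
vector
\[
  w_{i1}\otimes w_{i2}\otimes\dots\otimes w_{i\delta}.
\]
Then $U(A)$ consists of the points at which all the $w_{ih}$ are nonzero.

Suppose that $k$ formulas with denominators $q_j$ of degree less than $2d$ cover
$A$. Write $q_j=\sum_a q_{j,a}$, where $q_{j,a}$ is multihomogeneous of multidegree
$a=(a_{ih})$. We call $a$ \emph{full} if all its $d$ entries are positive. There are
$\binom{2d-1}{d}$ full multidegrees with sum less than $2d$, and each of them has an
entry equal to one. In a basis of $K$ over $K_\varphi$, each $q_{j,a}$ has at most
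two components, which are forms over $K_\varphi$. So Lemma~\ref{lem:blocks} gives a
point $v=(v_{ih})\in U(A)$ with
\begin{equation}
\label{eq:full}
  q_{j,a}(v)=0\qquad\text{for every $j$ and every full $a$}.
\end{equation}

Consider the slice $\sigma(t)=(t_{ih}v_{ih})$, in $d$ scalar variables $t_{ih}$. The
$i$-th row of $A\circ\sigma$ generates the ideal
$\langle t_{i1}\cdots t_{i\delta}\rangle$. By Lemma~\ref{lem:slice}, one of the
polynomials $q_j\circ\sigma=\sum_a q_{j,a}(v)\,t^a$ is a nonzero multiple of
$\prod_{i,h}t_{ih}$. This contradicts \eqref{eq:full}. Hence
$\Delta_k(A)=2r\delta$, and Proposition~\ref{prop:upper}(a) gives $\nu_k(A)$.
\end{proof}

\subsection{The real and the complex case}

The number of parameters supplied by Lemma~\ref{lem:blocks} is very large. Over $\R$
and $\C$ a rotation symmetry makes it linear in $k$. With one formula the mechanism
is elementary.

\begin{example}[one formula on a circle]
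\label{ex:circle}
Let $K=\R$, regard $(u_1,u_2)$ as a complex number $z$, and take
$A=(\re z^\delta,\im z^\delta)$. The denominator $q$ of a single formula that covers
$A$ lies in $\langle z^\delta,\bar z^\delta\rangle$. If $\deg q<2\delta$, then $q$
contains no monomial $z^a\bar z^a$. So it has mean zero on the unit circle, and it
vanishes at some point of that circle. As the circle lies in $U(A)$, we get
$\Delta_1(A)=2\delta$.
\end{example}

Several functions of mean zero need not have a common zero, so for $k\ge2$ we make
their Fourier coefficients vanish instead. We use the following form of the
Borsuk--Ulam theorem \cite{Dold1983}: if a cyclic group of prime order acts freely
on the spheres $S^a$ and $S^{a'}$, and there is a continuous equivariant map
$S^a\to S^{a'}$, then $a\le a'$. A function $g$ on the unit sphere
$S^{2b-1}\subset\C^b$ has \emph{weight} $w\in\mathbb Z$ if
$g(\lambda x)=\lambda^wg(x)$ whenever $|\lambda|=1$.

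\begin{lemma}[Borsuk--Ulam for the circle; classical]
\label{lem:BU}
If $s<b$, then any $s$ continuous functions $S^{2b-1}\to\C$ of nonzero weights have
a common zero.
\end{lemma}

\begin{proof}
Otherwise they define, after normalization, a map $S^{2b-1}\to S^{2s-1}$. Take a
prime $p$ that divides none of the weights. The $p$-th roots of unity act freely on
the first sphere by multiplication, and freely on the second one through the
weights. The map is equivariant, so $b\le s$.
\end{proof}

\begin{theorem}[linearly many cases save nothing]
\label{thm:linear}
Let $r,\delta,k\ge1$ and let $K$ be $\R$ or $\C$. Put
\[
  c=2r(2\delta+4)^{2r}\quad\text{if }K=\R,
  \qquad\qquad c=8(r\delta)^4\quad\text{if }K=\C .
\]
For every $\ell\ge ck$ there is a matrix $A$ over $K[u_1,\dots,u_\ell]$, of rank $r$
and degree $\delta$, with $\nu_k(A)=(2r-1)\delta$ and $\Delta_k(A)=2r\delta$.
\end{theorem}

\begin{proof}
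Parameters that do not occur in $A$ can be set to zero in every formula, so we may
take $\ell=ck$. In each case we define $A$, we suppose that it is covered by $k$
formulas with denominators $q_j$ of degree less than $2r\delta$, and we reach a
contradiction. This is enough by \eqref{eq:upper} and
Proposition~\ref{prop:upper}(a).

\emph{The real case.} Put $b=k(2\delta+4)^{2r}$. The $2rb$ parameters are the real
and imaginary parts of $z_1,\dots,z_r\in\C^b$. Let $A$ be block diagonal of size
$r\times2rb$, with $i$-th block
\[
  \bigl(\re z_{i1}^\delta,\ \im z_{i1}^\delta,\ \dots,\
        \re z_{ib}^\delta,\ \im z_{ib}^\delta\bigr).
\]
For $\zeta=(\zeta_1,\dots,\zeta_r)\in(\C^b\setminus\{0\})^r$ consider the slice
$\sigma_\zeta(t)=(t_1\zeta_1,\dots,t_r\zeta_r)$, with $t\in\C^r=\R^{2r}$, and write
\[
  q_j(\sigma_\zeta(t))=\sum_{a,a'}g_{j,a,a'}(\zeta)\,t^a\,\bar t^{\,a'} .
\]
The entries of the $i$-th row of $A\circ\sigma_\zeta$ lie in the monomial ideal
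$\langle t_i^\delta,\bar t_i^{\,\delta}\rangle$ of $\C[t,\bar t\,]$. By
Lemma~\ref{lem:slice}, for every such $\zeta$ we have $g_{j,a,a'}(\zeta)\ne0$ for
some $j$ and some pair in
\[
  \mathcal M=\bigl\{(a,a'):\ |a|+|a'|<2r\delta,\ \
  \max(a_i,a_i')\ge\delta\text{ for all }i\bigr\}.
\]
Every pair in $\mathcal M$ has $a\ne a'$, since $a=a'$ would force
$|a|+|a'|\ge2r\delta$. Each of the corresponding monomials is the product of $r$
factors $t_i^\delta$ or $\bar t_i^{\,\delta}$, one for each $i$, and of a monomial
of degree less than $r\delta$. Therefore
\[
  |\mathcal M|\le2^r\binom{r\delta-1+2r}{2r}
  \le2^r\Bigl(\frac{e(\delta+2)}{2}\Bigr)^{2r}<(2\delta+4)^{2r}.
\]

Choose a vector $\omega$ of $r$ positive integers with $\omega\cdot(a-a')\ne0$ for
all $(a,a')\in\mathcal M$. For $x\in S^{2b-1}$ put
$\zeta_i(x)=(x_1^{\omega_i},\dots,x_b^{\omega_i})$, which is nonzero. Replacing $x$
by $\lambda x$ has the same effect as replacing each $t_i$ by
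$\lambda^{\omega_i}t_i$. So $x\mapsto g_{j,a,a'}(\zeta(x))$ has weight
$\omega\cdot(a-a')$. The pairs in $\mathcal M$ give $k|\mathcal M|<b$ functions of
nonzero weights without a common zero, which contradicts Lemma~\ref{lem:BU}.

\emph{The complex case.} Put $b=2k(r\delta)^4$. The $4b$ parameters are the real and
imaginary parts of $y,z\in\C^b$. Let $A$ be block diagonal of size $r\times rb$,
with blocks
\[
  \bigl((y_1+hz_1)^\delta,\ \dots,\ (y_b+hz_b)^\delta\bigr),\qquad h=1,\dots,r .
\]
For $x\in S^{2b-1}$ consider the slice $\sigma_x(t_1,t_2)=(t_1x,t_2x)$, with
$t\in\C^2=\R^4$. By Lemma~\ref{lem:slice}, some $q_j\circ\sigma_x$ is a nonzero
multiple of $\prod_h(t_1+ht_2)^\delta$ in $\C[t_1,t_2,\bar t_1,\bar t_2]$. Its
degree in $t_1$ is then at least $r\delta$, so it contains a monomial
$t^a\bar t^{\,a'}$ with $a_1\ge r\delta$ and $|a|+|a'|<2r\delta$. There are
$\binom{r\delta+3}{4}\le(r\delta)^4$ such monomials. As a function of $x$, the
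coefficient of each of them in $q_j\circ\sigma_x$ has weight $|a|-|a'|\ge1$. We
again have fewer than $b$ functions of nonzero weights without a common zero.
\end{proof}

For $\delta=1$ the theorem determines the order of the number of cases needed for
the most basic parametric matrix.

\begin{corollary}[the generic matrix]
\label{cor:generic}
Let $K=\R$, and let $A=(a_{ij})$ be the $r\times n$ matrix of independent
parameters, with $r\le n$. The least $k$ with $\Delta_k(A)<2r$ satisfies
\[
  \frac{n}{2r\cdot36^{r}}<k\le n .
\]
\end{corollary}

\begin{proof}
Suppose that $n\ge2r\cdot36^rk$. Setting suitable entries to zero and deleting zero
columns gives the real matrix of Theorem~\ref{thm:linear} with $\delta=1$. A cover
of $A$ restricts to a cover of that matrix, so $\Delta_k(A)=2r$.

For the upper bound, let $A_J$ be the square submatrix on a set $J$ of $r$ columns.
Let $C_J$ be the $n\times r$ matrix with $\adj A_J$ in the rows $J$ and zeros
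elsewhere, and let $\gamma_{J,j}$ be the cofactor of $a_{1j}$ in $A_J$. For
$j=1,\dots,n$ put
\[
  N_j=\sum_{J\ni j}\gamma_{J,j}\,C_J,\qquad
  q_j=\sum_{J\ni j}\gamma_{J,j}\det A_J .
\]
Then $AN_j=q_jI_r$ and $\deg q_j\le2r-1$. Laplace expansion gives
$\sum_ja_{1j}q_j=S(A)$, so these $n$ formulas cover $A$.
\end{proof}

\section{The threshold in rank one}
\label{sec:rankone}

In this section $K=\R$ and $A=f\T$, where $f=(f_1,\dots,f_n)\T$ is a nonzero
polynomial map $\R^\ell\to\R^n$ with Jacobian matrix $f'$. The upper bounds now read
$\nu_k(A)\le\delta$ and $\nu_{\ell+1}(A)=0$.

If a formula $(N,q)$ is valid at a point where $f\ne0$, then $N\T f=q\ne0$ at that
point. So if $\nu_k(A)\le\eta$, the transposed numerators are the rows of a real
$k\times n$ matrix $M$ of degree at most $\eta$ such that
\begin{equation}
\label{eq:separate}
  M(\alpha)f(\alpha)\ne0\qquad\text{for every $\alpha\in\R^\ell$ with $f(\alpha)\ne0$}.
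\end{equation}
When $k<n$, there is a nonzero polynomial vector $\kappa$ with $M\kappa=0$. We
contradict \eqref{eq:separate} by finding a point where $f$ is a nonzero multiple of
$\kappa$.

\begin{lemma}[a spurious zero]
\label{lem:spurious}
Let $\kappa$ be a real polynomial vector with $M\kappa=0$. Suppose that at some
$p\in\R^\ell$ we have $f(p)=0$, $\rank f'(p)=n$ and $\kappa(p)\ne0$. Then
\eqref{eq:separate} fails.
\end{lemma}

\begin{proof}
By the implicit function theorem, for small real $\tau$ the equation
$f(\alpha)=\tau\kappa(\alpha)$ has a real solution $\alpha$ that tends to $p$ as
$\tau\to0$. For small $\tau\ne0$ we get $f(\alpha)\ne0$ and $M(\alpha)f(\alpha)=0$.
\end{proof}

The difficulty is that the entries of $\kappa$ are minors of $M$. Their degree can
be much larger than $\delta$, so a comparison of degrees does not prevent them from
vanishing at all the zeros of $f$.

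\subsection{An exact bound that is uniform in the degree}
\label{ssec:uniform}

Let $k,\delta\ge1$, $n=k+1$ and $\ell\ge k^2+k+2$, and take the diagonal forms
\begin{equation}
\label{eq:diagonal}
  f_i=\sum_{s=1}^{\ell}(-1)^s\binom{\ell-1}{s-1}s^{\,i-1}\,u_s^\delta,
  \qquad i=1,\dots,n .
\end{equation}
Let $I\subset\C[u_1,\dots,u_\ell]$ be the ideal that they generate, and let
$V\subset\C^\ell$ be its zero set. Any $n$ columns of the coefficient matrix in
\eqref{eq:diagonal} are independent, by Vandermonde's determinant. So a nonzero
point of $V$ has more than $n$ nonzero coordinates, and $f'$ has rank $n$ there.
Thus $V$ is the cone over a smooth projective complete intersection of positive
dimension. It follows that $V$ is irreducible of dimension $\ell-n$ and that $I$ is
prime \cite[Ex.~II.8.4]{Hartshorne}.

The point $(1,\dots,1)$ lies in $V$, because the finite difference of order $\ell-1$
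annihilates $s^{i-1}$. An irreducible variety defined over $\R$ that has a smooth
real point has Zariski dense real points. Hence $V\cap\R^\ell$ is Zariski dense in
$V$.

\begin{lemma}[few polynomials of lower degree]
\label{lem:subalgebra}
Let $g_1,\dots,g_t\in\C[u_1,\dots,u_\ell]$ have degree less than $\delta$, with
$t<\ell-n$. Then $\C[g_1,\dots,g_t]\cap I=\{0\}$.
\end{lemma}

\begin{proof}
Suppose that $H=\Phi(g_1,\dots,g_t)$ is a nonzero element of $I$, where $\Phi$ is a
polynomial. Let $\mu\ge1$ be the largest integer with $H\in I^\mu$. It exists
because the nonzero elements of $I^\mu$ have degree at least $\mu\delta$. Write
\[
  H=\sum_{|\beta|=\mu}c_\beta f^\beta,
  \qquad\text{and put}\qquad
  B_x(y)=\sum_{|\beta|=\mu}c_\beta(x)\,y^\beta\quad(y\in\C^n).
\]
Some $c_\beta$ is not in $I$, so $B_p\ne0$ for some $p\in V$. Let $Z$ be an
irreducible component, through $p$, of the set of $x\in V$ with $g_i(x)=g_i(p)$ for
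all $i$. Its dimension is at least $\ell-n-t\ge1$, so it is unbounded. We show that
$B_x\to0$ as $x\to\infty$ in $Z$.

The matrix $f'$ is homogeneous of degree $\delta-1$, and it has rank $n$ on the
compact set of unit vectors of $V$. So there is a constant $C$ such that, for every
nonzero $x\in V$ and every $y$ with $|y|\le1$, we can choose $v\in\C^\ell$ with
\[
  f'(x)v=y,\qquad |v|\le C|x|^{1-\delta}.
\]
Since $f(x)=0$, the coefficient of $\tau^\mu$ in $H(x+\tau v)$ is $B_x(y)$.

We compute this coefficient again, now from $\Phi$. For $x\in Z$ we have
\[
  g_i(x+\tau v)=g_i(p)+\sum_{h=1}^{\delta-1}\gamma_{ih}\,\tau^h,
\]
where $\gamma_{ih}$ has degree at most $\delta-1-h$ in $x$ and is homogeneous of
degree $h$ in $v$. For $|x|\ge1$ this gives
$\gamma_{ih}=O(|x|^{\delta-1-h\delta})=O(|x|^{-1})$, uniformly in $y$. The numbers
$g_i(p)$ do not depend on $x$, and $\mu\ge1$. So the coefficient of $\tau^\mu$ in
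$H(x+\tau v)$ is a fixed polynomial in the $\gamma_{ih}$ without constant term.
Hence $B_x(y)\to0$ uniformly for $|y|\le1$, and every $c_\beta(x)$ tends to zero as
$x\to\infty$ in $Z$.

A polynomial that is bounded on an irreducible complex affine variety is constant on
it, because its image is a point or a cofinite subset of $\C$. So every $c_\beta$
vanishes on $Z$, which contradicts $B_p\ne0$.
\end{proof}

\begin{remark}[attribution]
\label{rem:attribution}
Kumar and Volk \cite[Lem.~3.9]{KumarVolk} prove a lower bound, linear in $\ell$, for
the order of a matrix of degree less than $\delta$ whose determinant is
$\sum_su_s^\delta$ times a polynomial that is nonzero at the origin. They assume a
normal form for the constant part of the matrix. Lemma~\ref{lem:subalgebra} gives a
weaker bound on the order, but it allows any nonzero element of the ideal of several
forms, and we need that freedom. Its statement is in the spirit of the small
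subalgebras of Ananyan and Hochster \cite{AnanyanHochster2020}, whose bounds depend
on the degree. Its proof is a higher-order version of the classical argument that a
hyperplane is tangent to a smooth nondegenerate complete intersection at only
finitely many points; see \cite{Zak1993}.
\end{remark}

\begin{theorem}[exact bound for every degree]
\label{thm:uniform}
Let $k,\delta\ge1$ and $\ell\ge k^2+k+2$, and let $f$ be given by
\eqref{eq:diagonal}. No real $k\times(k+1)$ matrix $M$ of degree less than $\delta$
satisfies \eqref{eq:separate}. In particular, $\nu_k(f\T)=\delta$.
\end{theorem}

\begin{proof}
Suppose that $M$ does, and let $s$ be its rank over $\R(u_1,\dots,u_\ell)$, so that
$1\le s\le k$. Take a nonzero minor $H$ of order $s$. Cramer's rule, applied to its
$s$ rows and to its columns together with one more, gives a polynomial vector
$\kappa$ that has $H$ as an entry and is annihilated by those rows. They span the
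row space of $M$, so $M\kappa=0$.

The minor $H$ is a polynomial in at most $k^2<\ell-n$ entries of $M$. So $H\notin I$
by Lemma~\ref{lem:subalgebra}. By Zariski density there is a nonzero real point
$p\in V$ with $H(p)\ne0$, and Lemma~\ref{lem:spurious} gives a contradiction.
\end{proof}

\subsection{As many cases as parameters}

To reach $k=\ell$ we replace the explicit construction by a dimension count. The
possible vectors $\kappa$ have high degree, but they form a family of small
dimension, and we choose $f$ so that it defeats the whole family at once.

Fix $n\ge2$ and $\eta\ge0$. For a complex polynomial matrix $M$ of size
$(n-1)\times n$ and degree at most $\eta$, let $\kappa(M)$ be its vector of signed
maximal minors. Then $M\kappa(M)=0$, and $\kappa(M)$ lies in the space $W$ of
complex polynomial vectors of length $n$ and degree at most $(n-1)\eta$. Let
$\KK\subseteq\mathbb P(W)$ be the Zariski closure of the set of classes of the
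nonzero vectors $\kappa(M)$.

\begin{lemma}[test points]
\label{lem:test}
\begin{enumerate}
\item[(a)] For every real $(n-1)\times n$ matrix $M$ of degree at most $\eta$ there
  is a real vector $\kappa\ne0$ with $[\kappa]\in\KK$ and $M\kappa=0$.
\item[(b)] Let $T\ge n(n-1)\binom{\eta+\ell}{\ell}$. Consider the tuples
  $(p_t,\lambda_t)_{t=1}^{T}$ in $(\C^\ell\times\C^n)^T$ such that every
  $[\kappa]\in\KK$ has $\lambda_t\T\kappa(p_t)\ne0$ for some $t$. They form a
  nonempty Zariski open set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Keep a maximal set of rows of $M$ that are independent over
$\R(u_1,\dots,u_\ell)$. Complete them with standard basis vectors to a matrix $M_0$
of size $(n-1)\times n$ and rank $n-1$, and take $\kappa=\kappa(M_0)$.

(b) The complement of the set is the projection of a closed subset of
$(\C^\ell\times\C^n)^T\times\KK$, so it is closed because $\KK$ is projective. The
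matrices $M$ form a vector space of dimension at most $T$, and $\kappa(M)$ is
homogeneous in $M$. Hence $\dim\KK\le T-1$. Given a nonempty closed subset of $\KK$,
choose one class $[\kappa]$ on each of its irreducible components. A general pair
$(p,\lambda)$ has $\lambda\T\kappa(p)\ne0$ for these finitely many vectors. So the
hyperplane $\lambda\T\kappa(p)=0$ lowers the dimension of the subset. Starting from
$\KK$, we reach the empty set after at most $T$ hyperplanes.
\end{proof}

We also need an interpolation theorem and an elementary inequality.

\begin{theorem}[{Alexander and Hirschowitz \cite{AH1995}; see \cite[Thm.~1.1]{BO2008}}]
\label{thm:AH}
Let $\delta\ge5$ and $(\ell+1)T\le\binom{\delta+\ell}{\ell}$. For all
$(p_1,\dots,p_T)$ in a nonempty Zariski open subset of $(\C^\ell)^T$, the values and
the first partial derivatives at $p_1,\dots,p_T$ of a polynomial of degree at most
$\delta$ can be prescribed arbitrarily.
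\end{theorem}

If the points and the data are real, the polynomial can be taken real. The
inequality is that, for integers $0\le\eta\le d$,
\begin{equation}
\label{eq:ratio}
  \frac{\binom{d+\ell}{\ell}}{\binom{\eta+\ell}{\ell}}
  =\prod_{i=1}^{\ell}\frac{d+i}{\eta+i}
  \ge\Bigl(\frac{d+\ell}{\eta+\ell}\Bigr)^{\ell}
  \ge\exp\Bigl(\frac{d-\eta}{1+d/\ell}\Bigr).
\end{equation}

\begin{theorem}[the threshold]
\label{thm:threshold}
Let $\ell\ge1$ and $\delta\ge5$. There is a real $1\times(\ell+1)$ matrix $A$ of
degree at most $\delta$ in $\ell$ parameters, which has rank one at every point of
$\C^\ell$, such that
\[
  \nu_\ell(A)>\delta-3\Bigl(1+\frac{\delta}{\ell}\Bigr)\ln(\ell+1),
  \qquad\qquad \nu_{\ell+1}(A)=0 .
\]
In particular, if $\delta\ge\ell$, then
$\nu_k(A)>\bigl(1-6\ln(\ell+1)/\ell\bigr)\delta$ for all $k\le\ell$.
\end{theorem}

\begin{proof}
The equality $\nu_{\ell+1}(A)=0$ holds for every matrix of rank one, by
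Proposition~\ref{prop:upper}(b). Put
$\eta=\lfloor\delta-3(1+\delta/\ell)\ln(\ell+1)\rfloor$. We have to achieve
$\nu_\ell(A)\ge\eta+1$. If $\eta<0$, any nonzero constant row works, so we assume
$\eta\ge0$. Put $n=\ell+1$ and $T=\ell(\ell+1)\binom{\eta+\ell}{\ell}$. By
\eqref{eq:ratio},
\[
  (\ell+1)T\le(\ell+1)^3\binom{\eta+\ell}{\ell}\le\binom{\delta+\ell}{\ell}.
\]

Real tuples are Zariski dense. So we can choose real points $p_1,\dots,p_T$ and
nonzero real vectors $\lambda_1,\dots,\lambda_T$ with the properties of both
Lemma~\ref{lem:test}(b) and Theorem~\ref{thm:AH}. Interpolating each coordinate, we
obtain a polynomial map $g:\R^\ell\to\R^{\ell+1}$ of degree at most $\delta$ such
that, for every $t$,
\begin{equation}
\label{eq:jets}
  g(p_t)=0,\qquad\text{and the columns of $g'(p_t)$ are a basis of }\lambda_t^{\perp}.
\end{equation}
The set $g(\C^\ell)$ is contained in a hypersurface of $\C^{\ell+1}$. So there is a
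sequence of real vectors $c_m\to0$ outside it. The maps $f^{(m)}=g-c_m$ have no
complex zeros, and we claim that the transpose of one of them is the required
matrix.

If not, then for every $m$ there is a real $\ell\times(\ell+1)$ matrix $M_m$ of
degree at most $\eta$ such that $M_mf^{(m)}$ has no zero in $\R^\ell$, by
\eqref{eq:separate}. Let $\kappa_m$ be the vector given by Lemma~\ref{lem:test}(a)
for $M_m$, scaled to have norm one in $W$. Passing to a subsequence, we may assume
that $\kappa_m\to\kappa$. The limit is real and nonzero, and $[\kappa]\in\KK$
because $\KK$ is closed. So $\lambda_t\T\kappa(p_t)\ne0$ for some $t$.

Consider the system of $\ell+1$ real equations
\[
  g(x)-c-\tau\,\widetilde\kappa(x)=0
\]
in the unknowns $(x,\tau)\in\R^\ell\times\R$. Its parameters are $c\in\R^{\ell+1}$
and a real vector $\widetilde\kappa\in W$. For $(c,\widetilde\kappa)=(0,\kappa)$ it
has the solution $(p_t,0)$. The Jacobian matrix with respect to $(x,\tau)$ at this
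solution is $\bigl(g'(p_t)\mid-\kappa(p_t)\bigr)$, which is invertible by
\eqref{eq:jets} and the choice of $t$. By the implicit function theorem, the system
has a real solution for $(c,\widetilde\kappa)=(c_m,\kappa_m)$ when $m$ is large. At
that solution
\[
  M_m(x)f^{(m)}(x)=\tau\,M_m(x)\kappa_m(x)=0,
\]
which is a contradiction. The last assertion follows from $\nu_k(A)\ge\nu_\ell(A)$
and $1+\delta/\ell\le2\delta/\ell$.
\end{proof}

\begin{remark}[what the threshold measures]
\label{rem:numerators}
Theorem~\ref{thm:threshold} is a statement about numerators. Its matrix has a
polynomial right inverse by Hilbert's Nullstellensatz, so $\Delta_1(A)=0$. The
theorem shows that the degree of the pseudoinverse can be nearly unavoidable even
when the exceptional set is empty. A counterpart for denominators is given after
Theorem~\ref{thm:equations}.
\end{remark}

\section{Application to the exceptional set}
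\label{sec:exceptional}

By Theorem~\ref{thm:sendra}, one equation of degree at most $2r\delta$ defines
$\E(A)$. The matrices constructed above show that a fixed number of equations cannot
lower this bound.

\begin{corollary}[few equations]
\label{cor:equations}
\begin{enumerate}
\item[(a)] Let $A$ be the matrix of Theorem~\ref{thm:anyfield}. Over any
  Moore--Penrose field, $\E(A)$ is not the common zero set in $K_\varphi^{\,\ell}$
  of $k$ polynomials of degree less than $2r\delta$.
\item[(b)] Let $\ell\ge k^2+k+2$. The real zero set of the $k+1$ forms
  \eqref{eq:diagonal} is not the common real zero set of $k$ real polynomials of
  degree less than $2\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) A polynomial that vanishes on $\E(A)$ vanishes whenever one of the blocks is
zero, so all its multihomogeneous components have full multidegree. For any $k$ such
polynomials of degree less than $2r\delta$, the argument leading to \eqref{eq:full}
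gives a common zero $v\in U(A)$.

(b) Suppose that $q_1,\dots,q_k$ define that set. They lie in $I$, because the real
points are Zariski dense in $V$ and $I$ is prime. The $f_i$ are real and homogeneous
of degree $\delta$, so $(q_1,\dots,q_k)\T=Mf$ for a real matrix $M$ of degree less
than $\delta$. This matrix satisfies \eqref{eq:separate}, contrary to
Theorem~\ref{thm:uniform}.
\end{proof}

There is a threshold here too. For large $\ell$ and $\delta\ge\ell$, almost the
whole cost of replacing $\ell$ equations by their sum of squares can be incurred as
soon as the first equation is removed.

\begin{theorem}[one equation fewer]
\label{thm:equations}
Let $\ell\ge2$ and $\delta\ge1$. There is a real matrix $A=(f_1,\dots,f_\ell)$ of
degree $\delta$ in $\ell$ parameters such that $\E(A)$ consists of $\delta^\ell$
points and has the following property. If $\E(A)$ is the common real zero set of
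real polynomials $q_1,\dots,q_{\ell-1}$, then
\[
  \max_j\deg q_j>2\delta-1-2\Bigl(1+\frac{\delta}{\ell}\Bigr)\ln\ell .
\]
\end{theorem}

\begin{proof}
We perturb the polynomials $f_i^0=u_i(u_i-1)\cdots(u_i-\delta+1)$. Their common
zeros form the grid $\{0,\dots,\delta-1\}^\ell$, and the Jacobian matrix is
invertible at each of them. Let $\Lambda$ be the set of the
$T=\binom{\delta-1+\ell}{\ell}$ grid points whose coordinates add up to at most
$\delta-1$. Interpolation on $\Lambda$ by polynomials of degree at most $\delta-1$
has a unique solution, since the basis $\prod_i\binom{u_i}{a_i}$, $a\in\Lambda$, has
a unitriangular evaluation matrix. The same is then true on any tuple
$(p_1,\dots,p_T)$ of real points close to $\Lambda$. Let $h_i$ be the interpolant of
$f_i^0$ on such a tuple, and put $f_i=f_i^0-h_i$. Then $f(p_t)=0$ for all $t$.

The $h_i$ tend to zero as the tuple tends to $\Lambda$. So, for a tuple close enough
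to $\Lambda$, the map $f$ has $\delta^\ell$ distinct real zeros at which $f'$ is
invertible. The leading form of $f_i$ is $u_i^\delta$. By division, every polynomial
$q$ can be written as
\[
  q=\sum_im_if_i+\rho,\qquad\deg m_i\le\deg q-\delta,
\]
where $\rho$ has degree less than $\delta$ in each variable. These remainders form a
space of dimension $\delta^\ell$, and they realize every function on any finite set
of zeros of $f$. It follows that $f$ has no further zeros, so $f'(p_t)$ is
invertible for every $t$. It also follows that $\rho=0$ whenever $q$ vanishes on
$\E(A)$.

Put $\eta=\lfloor\delta-1-2(1+\delta/\ell)\ln\ell\rfloor$. We have to show that some
$q_j$ has degree at least $\delta+\eta+1$. A nonzero polynomial that vanishes on
$\E(A)$ has degree at least $\delta$, and this settles the case $\eta<0$. If
$\eta\ge0$, then \eqref{eq:ratio} with $d=\delta-1$ gives
$T\ge\ell^2\binom{\eta+\ell}{\ell}$. We apply Lemma~\ref{lem:test}(b) with $n=\ell$.
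A nonempty Zariski open set meets every ball of real tuples, so we can choose the
$p_t$ in such a way that no $\kappa$ with $[\kappa]\in\KK$ vanishes at all of them.

Suppose now that $q_1,\dots,q_{\ell-1}$ define $\E(A)$ and have degree at most
$\delta+\eta$. Then $(q_1,\dots,q_{\ell-1})\T=Mf$, where $M$ is real of degree at
most $\eta$ and satisfies \eqref{eq:separate}. The vector $\kappa$ of
Lemma~\ref{lem:test}(a) is nonzero at some $p_t$, and Lemma~\ref{lem:spurious} gives
a contradiction.
\end{proof}

The same bound holds for the largest denominator among any $\ell-1$ formulas that
cover this matrix and satisfy $AN_jA=q_jA$ as polynomial identities. Indeed, in that
case $q_j=AN_j$, so the common real zero set of the $q_j$ is $\E(A)$.

\section{Conclusions and future work}
\label{sec:conclusions}

As bounds in terms of the rank and the degree, $(2r-1)\delta$ and $2r\delta$ are
optimal over every Moore--Penrose field, even if we accept arbitrary inner inverses
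and any fixed number of cases. Over $\R$ and $\C$, for fixed $r$ and $\delta$, a
saving in the worst case requires a number of cases of order $\ell$. For real
matrices of rank one, with $\ell$ large and $\delta\ge\ell$, almost the entire
worst-case saving in the numerator comes with the case number $\ell+1$.

We have proved this sharp threshold only in rank one, and we do not know whether
$\ell$ cases can require numerators of degree $(2r-1-o(1))\delta$ when $r\ge2$. A
first step would be to replace the real constant in Theorem~\ref{thm:linear} by a
polynomial in $r$ and $\delta$, as in the complex case. It also remains to decide
whether the exact bound of Theorem~\ref{thm:uniform} holds with $\ell$ linear in
$k$, uniformly in $\delta$, and how many cases are needed over $\Q$, where the
topological argument is not available.

\end{document}
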